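# On Efficient Substitutes for Weighted Majority: An Exponential Mistake Gap for High-Precision Ensembles under Near-Threshold Sparse LPN

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that an ensemble of $n$ classifiers becomes a perfect predictor once $s$ of its members are discarded. Weighted Majority, run over all such prunings, makes $O(s\log n)$ mistakes, but its weighted sums have about $\binom ns$ terms. We give evidence that no efficient algorithm of any kind comes close to this bound. Assume that sparse learning parity with noise (LPN) is hard for $k$-sparse equations in $N$ variables, with noise rate $N^{-\epsilon}$ and $N^{k/2}/\mathrm{polylog}\,N$ equations. Then there is a $c>0$ such that no polynomial-time on-line learner can guarantee $n^c$ mistakes, even if $s=\mathrm{polylog}\,n$ and every vote is $\pm1$. The same holds for unweighted thresholds of $s$ out of $n$ real-valued attributes, so this class is not learnable attribute-efficiently in polynomial time. A weaker form of the assumption gives these bounds for $s=n^\delta$, for every $\delta>0$. A subexponential form shows that time $2^{s^{1-\gamma}}\mathrm{poly}(n)$ does not suffice for any $\gamma>0$. The hard instances are adversarial sequences whose weights or attributes have $n^{\Omega(1)}$ bits. Our main tool is a reduction from sparse LPN over $\mathbb F_2$ to recognizing short signed sums among very long integers.

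**Keywords:** Weighted Majority, Winnow, attribute efficiency, ensemble pruning, learning parity with noise, subset sum

## 1 Introduction

The mistake bounds of Winnow [19] and Weighted Majority (WM [21]) grow only with the logarithm of the number of inputs. This invites their use on pools that are far too large to list. Chawla, Li, and Scott [7] proposed to make such applications practical by estimating the weighted sums with Markov chains, and one of their two examples was the pool of all prunings of a classifier ensemble. Their worst-case running times are exponential, and they asked whether restricted cases do better.

Behind this lies a more basic question: can the logarithmic mistake bound be kept at all by an algorithm that does not enumerate the pool? Hardness of the weighted sums does not answer it, since a learner is free to ignore those sums. Nor does hardness of finding the best expert, since a learner may use hypotheses of another form. We give a conditional negative answer that covers all on-line algorithms, for two natural classes of linear threshold functions.

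The first class consists of the rules "the average of these $s$ attributes is at least $1/2$" over $n$ attributes in $[0,1]$. WM learns it with $O(s\log n)$ mistakes. Under a hardness assumption for sparse LPN, we show that no polynomial-time algorithm has a mistake bound polynomial in $s$ and $\log n$ (Theorem 8).

The second class consists of the prunings that discard at most $s$ members of a weighted ensemble with $\pm1$ votes. We obtain the same lower bounds for it (Theorem 10). Under the near-threshold form of the assumption the gap is exponential: WM makes $\mathrm{polylog}\,n$ mistakes, while no polynomial-time algorithm can guarantee $n^c$. Under the subexponential form, guaranteeing $n^c$ mistakes takes more than $2^{s^{1-\gamma}}\mathrm{poly}(n)$ time. This nearly matches, in the exponent, the $2^{O(s\log n)}$ cost of brute force.

Both results come from one reduction. A random sparse $0/1$ matrix with nearly $N^{k/2}$ rows has a few rows that cancel over the integers. We use many noisy codewords of this matrix as the digits of a list of long integers, so that the same few positions cancel in the list. The list is nevertheless pseudorandom, although each of its entries is far longer than the description of those positions. A learner with a good mistake bound would predict most bits of one entry from the other entries, which is impossible for a random list.

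Our results have limits. They rest on the hypotheses stated in Section 2.4. They concern adversarial sequences of examples. They also need weights or attributes with about as many bits as the number of mistakes being forced. Section 4.3 says what this leaves open.

Section 2 describes the model, earlier work, and our hypotheses. Section 3 contains the general reduction, and Section 4 applies it to the two learning problems. Section 5 lists further questions.

## 2 Related work

### 2.1 The on-line learning model

In trial $t$ the learner receives an example, predicts its label, and is then shown the correct label $\ell_t\in\{-1,+1\}$. A learner may be randomized and may represent its hypothesis in any way. It is told $n$ and $s$. We say that it *guarantees $M$ mistakes* if its expected number of mistakes is at most $M$ on every fixed sequence that some member of the class labels perfectly. It runs in *polynomial time* if its time per trial is polynomial in the length of everything it has received so far.

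If the best expert in a pool $\mathcal P$ makes $\nu$ mistakes, then WM makes $O(\nu+\log|\mathcal P|)$ [21]. Our pools have at most $(n+1)^s$ members. So WM makes $O(\nu+s\log n)$ mistakes, at the price of a factor $(n+1)^s$ in time. Our lower bounds already hold for $\nu=0$.

### 2.2 Attribute-efficient learning

Blum, Hellerstein, and Littlestone [6] studied when a polynomial-time learner can also be made insensitive to irrelevant attributes. We call a learner *attribute-efficient* if its mistake bound is polynomial in $s$ and $\log n$. For our first class with $B$-bit attributes, Winnow makes $\mathrm{poly}(s,2^B)\log n$ mistakes [20], and cutting-plane methods make $\mathrm{poly}(n,B)$ [23]. For the corresponding questions about decision lists and parities, see [17]. The question for parities is closely tied to decoding random linear codes [12].

The closest earlier lower bounds are of two kinds.

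- Decatur, Goldreich, and Ron [10] and Servedio [26] proved large gaps between efficient and inefficient learners under cryptographic assumptions, including a failure of attribute efficiency. Blanc et al. [4] derived time–mistake tradeoffs from worst-case assumptions. These classes are designed around the hard problem that is used.
- For a natural class, halfspaces over sparse examples, Daniely, Linial, and Shalev-Shwartz [9] proved a polynomial gap in the agnostic setting. Their assumption concerns random formulas with nearly $N^{3/2}$ clauses.

We know of no earlier superpolynomial gap for the classes considered here. The use of pseudorandomness to force on-line mistakes goes back at least to Blum [5].

### 2.3 Pruning ensembles of classifiers

An ensemble consists of classifiers $h_1,\dots,h_n$ with known positive weights $\beta_1,\dots,\beta_n$. A pruning $p\in\{0,1\}^n$ predicts $+1$ on $x$ if and only if $\sum_i p_i\beta_ih_i(x)\ge0$. Margineantu and Dietterich [24] introduced pruning heuristics for boosted ensembles, and Tamon and Xiang [28] studied the intractability of finding a best pruning. Chawla, Li, and Scott [7] replaced this search by WM over the prunings. For their other application, DNF, Khardon, Roth, and Servedio [16] showed that exact simulation of Winnow is #P-hard. None of these results bounds the mistakes of an arbitrary efficient learner.

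### 2.4 Sparse LPN and subset sums

Let $\mathrm{Ber}(\eta)^R$ denote $R$ independent bits, each equal to $1$ with probability $\eta$. We write $\oplus$ for addition modulo $2$. Let $A\in\{0,1\}^{R\times N}$ have independent rows, each the indicator vector of a uniformly random $k$-subset of $[N]$. The problem $\mathrm{LPN}_k(N,R,\eta)$ is to distinguish

$$(A,\ Az\oplus e)\qquad\text{from}\qquad(A,\ y),$$

where $z\in\{0,1\}^N$ and $y\in\{0,1\}^R$ are uniform and $e\sim\mathrm{Ber}(\eta)^R$. A randomized algorithm *solves* the problem if its two acceptance probabilities differ by at least $1/3$ for all large $N$. Extra equations can be ignored, so the problem only becomes easier as $R$ grows.

Each of the following hypotheses asserts that there are constants $k\ge3$ and $0<\epsilon\le1$ for which the statement holds with $\eta=N^{-\epsilon}$.

**(H1)** For every $\delta>0$, no polynomial-time algorithm solves the problem with $R=N^{k/2-\delta}$.

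**(H2)** For some $C>0$, no polynomial-time algorithm solves the problem with $R=N^{k/2}/\ln^C N$.

**(H3)** For all sufficiently small $\delta>0$ and all $0<\delta'<\delta$, no algorithm with running time $2^{N^{\delta'}}$ solves the problem with $R=N^{1+(1-\delta)(k/2-1)}$.

Both (H2) and (H3) imply (H1). Assumptions of this family were used by Alekhnovich [2] and by Applebaum, Barak, and Wigderson [3]. Ours take $R$ closer to $N^{k/2}$ than those papers need. The tradeoff in (H3) is the one attained by spectral refutation [25] and matched by sum-of-squares lower bounds [18]. Low noise can be exploited algorithmically [8], but we know of no attack on these hypotheses for small $\epsilon$, and any positive $\epsilon$ is enough for us.

We borrow several ideas.

- Applebaum, Barak, and Wigderson [3] used a short dependency among the rows of $A$ as a secret key.
- Short dependencies modulo $2$ were shown to exist in [11, 13, 14]. Our Lemma 1 is an integer analogue. Like [13, 14], it uses walks of the kind introduced in [29].
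- The bit-by-bit passage from LPN modulo $2$ to LPN modulo $2^m$ in Lemma 2 follows Liu et al. [22].
- Impagliazzo and Naor [15] showed how to obtain pseudorandomness from subset sums.

For planted $s$-term sums among $R$ numbers, Agrawal et al. [1] derived lower bounds from the average-case $s$-SUM conjecture for moduli up to $R^{2s}$. We need moduli of size $2^{R^{\Omega(1)}}$. On the other hand, we need hardness only against tests that recognize every positive instance.

## 3 Our general reduction

Call a nonzero vector $v\in\{-1,0,1\}^R$ *$s$-short* if it has at most $s$ nonzero entries. An *$s$-dependency* of a matrix $A$ is an $s$-short $v$ with $v^{T}A=0$ over the integers. An *$s$-relation* of a list $a\in\mathbb Z_{2^m}^R$ is an $s$-short $v$ with $v\cdot a\equiv0\pmod{2^m}$.

An *$(R,m,s)$-test* is a randomized algorithm $D$ on $\mathbb Z_{2^m}^R$ with two properties.

1. It accepts every list that has an $s$-relation with probability at least $3/4$.
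2. It accepts a uniformly random list with probability at most $1/5$.

We will turn such a test into an algorithm for sparse LPN. The first step is to show that the matrix has a short dependency. Our algorithm never has to find it.

**Lemma 1** *Fix $k\ge3$. Let $L$ be an integer with $k\le L\le\sqrt N$, let $W=\lceil2L\log_2N\rceil+2$, and let*

$$R\ \ge\ N\,(N/L)^{k/2-1}\ln^3N .$$

*Then the random matrix $A$ has a $4W$-dependency with probability $1-o(1)$ as $N\to\infty$.*

**Proof:** Draw two independent pools of random rows, a *positive* pool and a *negative* pool. Let the size of each be Poisson with mean $R/4$. With probability $1-o(1)$ they hold at most $R$ rows in total, and they can then be identified with the first rows of $A$. So it suffices to find a dependency in the pools.

Let $\kappa=\lfloor k/2\rfloor$. Order the elements of each row at random. Call the first $\kappa$ its *head* and the next $\kappa$ its *tail*. Each row also has a *tag* in $[P]$. If $k$ is odd, then $P=N$ and the tag is the one remaining element of the row. If $k$ is even, then $P=2W\lceil8\ln N\rceil$ and the tag is uniform and independent of the row. Because the pool sizes are Poisson, the collections of rows that belong to different pools or tags are independent. Fix disjoint sets of tags $T_{i,0},T_{i,1}$ for $1\le i\le W$, each of size $p=\lfloor P/(2W)\rfloor$.

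A *state* is a pair $(U^+,U^-)$ of $L$-subsets of $[N]$, which may overlap. A positive row *fits* the state if its head lies in $U^-$ and its tail avoids $U^+$. A negative row fits if its head lies in $U^+$ and its tail avoids $U^-$. A *move* consists of a fitting positive row $r^+$ and a fitting negative row $r^-$ with the same tag. It leads to the state

$$\Big((U^+\setminus\mathrm{head}(r^-))\cup\mathrm{tail}(r^+),\ \ (U^-\setminus\mathrm{head}(r^+))\cup\mathrm{tail}(r^-)\Big).$$

A move adds exactly $r^+-r^-$ to the integer vector $\mathbf 1_{U^+}-\mathbf 1_{U^-}$. For odd $k$ this uses the fact that the common tag cancels.

Fix a state and a tag. Given its tag, a row has its head in the required set with probability at least $((L-\kappa)/N)^\kappa\ge(L/2N)^\kappa$. For large $N$, its tail then avoids the other set with probability at least $1/2$. So in each pool, the number of fitting rows with this tag is Poisson with mean at least

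$$\lambda=\frac{R}{8P}\Big(\frac{L}{2N}\Big)^\kappa .$$

The tag therefore offers a move with probability at least $(1-e^{-\lambda})^2\ge\min\{\lambda,1\}^2/4$.

We claim that $p\min\{\lambda,1\}^2\ge8\ln N$ for large $N$.

- If $k$ is even, then $R(L/N)^\kappa\ge L\ln^3N$ and $P=O(L\ln^2N)$. So $\lambda\ge1$, while $p\ge8\ln N$.
- If $k$ is odd, then $R(L/N)^\kappa\ge\sqrt{NL}\,\ln^3N$, so $\lambda=\Omega(\sqrt{L/N}\,\ln^3N)$. Also $p=\Omega(N/(L\ln N))$. Hence $p\lambda^2=\Omega(\ln^5N)$ and $p=\Omega(\sqrt N/\ln N)$.

Consequently, a fixed set $T_{i,b}$ offers no move from a fixed state with probability at most $N^{-2}$.

Fix an initial state. For each $\sigma\in\{0,1\}^W$ define a walk whose $i$th move has its tag in $T_{i,\sigma_i}$. The move is selected by a fixed rule that looks only at the current state and at the rows with those tags. The state before step $i$ is independent of these rows, so the walk gets stuck with probability at most $W/N^2$. By Markov's inequality, with probability at least $1-2W/N^2$, at least $2^{W-1}$ of the walks are completed. There are at most $N^{2L}<2^{W-1}$ states, so two completed walks $\sigma\ne\sigma'$ end in the same state.

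Let $v_\sigma$ be $+1$ on the positive rows used by walk $\sigma$, $-1$ on the negative rows that it uses, and $0$ elsewhere. Then $v=v_\sigma-v_{\sigma'}$ satisfies $v^TA=0$ and has at most $4W$ nonzero entries. Its entries lie in $\{-1,0,1\}$, since a row has the same sign in every walk that uses it. Finally, $v\neq0$: if $\sigma_i\ne\sigma'_i$, then walk $\sigma$ uses rows with a tag in $T_{i,\sigma_i}$, and walk $\sigma'$ uses none. □

Next we pass from bits to long integers. Fix any matrix $A\in\{0,1\}^{R\times N}$, an $(R,m,s)$-test $D$, and a noise rate $\tau$. For $y\in\{0,1\}^R$, let $F(y)$ be the probability that $D$ accepts the list

$$\sum_{i=0}^{j-1}2^i(Az_i+e_i)\ +\ 2^jy\ +\ 2^{j+1}u\pmod{2^m}.\tag{1}$$

Here $j\in\{0,\dots,m-1\}$, $z_i\in\{0,1\}^N$, and $u\in\mathbb Z_{2^m}^R$ are uniform, $e_i\sim\mathrm{Ber}(\tau)^R$, and all of these are independent. The vectors $Az_i+e_i$ are computed over the integers.

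**Lemma 2** *Suppose that $A$ has an $s$-dependency and that $\tau\le1/(50sm)$. Then for uniform $z$ and $y$, and $e\sim\mathrm{Ber}(\tau)^R$,*

$$\mathrm E\,F(Az\oplus e)-\mathrm E\,F(y)\ \ge\ \frac1{2m}.$$

**Proof:** For $0\le j\le m$, let $\pi_j$ be the probability that $D$ accepts

$$H_j=\sum_{i=0}^{j-1}2^i(Az_i+e_i)+2^ju\pmod{2^m}.$$

Condition on $j$ in (1). If $y$ is uniform, then $y+2u$ is uniform modulo $2^m$, so (1) is distributed as $H_j$. If $y=Az\oplus e$, then $Az+e=y+2w$ for an integer vector $w$, and

$$2^jy+2^{j+1}u=2^j(Az+e)+2^{j+1}(u-w).$$

The vector $u-w$ is uniform modulo $2^m$ and independent of $(z,e)$, so (1) is distributed as $H_{j+1}$. Averaging over $j$ shows that the difference in the lemma equals $(\pi_m-\pi_0)/m$.

The list $H_0$ is uniform, so $\pi_0\le1/5$. If $v$ is the dependency, then $v\cdot H_m\equiv\sum_i2^i\,v\cdot e_i\pmod{2^m}$. With probability at least $1-sm\tau\ge0.98$, every $e_i$ vanishes on the support of $v$, and $v$ is then an $s$-relation of $H_m$. Hence $\pi_m\ge0.98\cdot3/4>0.7$, and $\pi_m-\pi_0\ge1/2$. □

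An advantage of $1/(2m)$ is not yet useful. With $R$ this close to $N^{k/2}$, merely looking for a repeated row can do better than that. Nor can we amplify by taking $\mathrm{poly}(m)$ independent instances, since the total number of equations would then exceed $N^{k/2}$. We will instead reuse a single instance and drown its noise in fresh noise. The estimate needed for this is a case of the tensorization of maximal correlation [30].

**Lemma 3** *Let $0<\eta,\mu\le1/2$, and let $e\sim\mathrm{Ber}(\eta)^R$ and $f\sim\mathrm{Ber}(\mu)^R$ be independent. For every $\Phi:\{0,1\}^R\to[0,1]$,*

$$\mathrm{Var}_e\big[\mathrm E_f\,\Phi(e\oplus f)\big]\le\frac{\eta}{2\mu}.$$

**Proof:** The bits of $e\oplus f$ are independent with mean $\tau=\mu+(1-2\mu)\eta\in[\mu,1/2]$. Put

$$\chi(x)=\frac{x-\tau}{\sqrt{\tau(1-\tau)}},\qquad\psi(x)=\frac{x-\eta}{\sqrt{\eta(1-\eta)}},\qquad\rho=(1-2\mu)\sqrt{\frac{\eta(1-\eta)}{\tau(1-\tau)}}.$$

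Then $\mathrm E_{f_i}\chi(e_i\oplus f_i)=\rho\,\psi(e_i)$. Since $\rho$ is a correlation coefficient, $\rho^2\le1$. Since $\tau(1-\tau)\ge\mu/2$, also $\rho^2\le2\eta/\mu$.

Expand $\Phi(x)=\sum_S\hat\Phi(S)\prod_{i\in S}\chi(x_i)$. Then

$$\mathrm E_f\Phi(e\oplus f)=\sum_S\hat\Phi(S)\,\rho^{|S|}\prod_{i\in S}\psi(e_i).$$

Each family of products is orthonormal under its own distribution. So the variance in question is

$$\sum_{S\ne\emptyset}\rho^{2|S|}\hat\Phi(S)^2\ \le\ \rho^2\,\mathrm{Var}[\Phi(e\oplus f)]\ \le\ \rho^2/4 .\qquad\square$$

The main result of this section holds for each matrix individually.

**Theorem 4** *Let $D$ be an $(R,m,s)$-test with running time $T$, and let $0<\eta\le1/(10^7sm^3)$. There is an algorithm with input $(A,b)\in\{0,1\}^{R\times N}\times\{0,1\}^R$ and running time $T\cdot\mathrm{poly}(R,N,m)$ such that:*

*(a) for every $A$, it accepts a uniform $b$ with probability at most $1/2$;*

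*(b) for every $A$ that has an $s$-dependency, it accepts $b=Az\oplus e$ with probability at least $9/10$, where $z$ is uniform and $e\sim\mathrm{Ber}(\eta)^R$.*

**Proof:** Let $\mu=1/(100sm)$ and $\tau=\mu+(1-2\mu)\eta\le1/(50sm)$, and define $F$ with this $\tau$. Let

$$g(y)=\mathrm E_{z',f}\,F(y\oplus Az'\oplus f),\qquad\bar g(y)=\mathrm E_{e'}\,g(y\oplus e'),$$

where $z'$ is uniform, $f\sim\mathrm{Ber}(\mu)^R$, and $e'\sim\mathrm{Ber}(\eta)^R$. Both are acceptance probabilities of experiments that we can run, given $A$ and $y$. Put $\zeta=1/(32m)$. By Hoeffding's inequality, $O(m^2\log(2m))$ runs per estimate make all the estimates below accurate to within $\zeta$, except with total probability $0.01$. The algorithm has three steps.

1. Draw $20m$ uniform vectors from $\{0,1\}^R$ and estimate $\bar g$ at each. Let $y^*$ be a vector with the smallest estimate.
2. Estimate $g(b)$ and $g(b\oplus y^*)$ independently, by the same procedure.
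3. Accept if and only if the first of these estimates is strictly larger than the second.

Note that $y^*$ is chosen without looking at $b$. If $b$ is uniform, then the pair $(b,b\oplus y^*)$ has the same distribution as $(b\oplus y^*,b)$. So the two estimates in Step 2 are exchangeable, which proves (a).

For (b), let $\alpha_1=\bar g(0)$, and let $\alpha_0$ be the mean of $\bar g$ over uniform vectors. These are the two expectations in Lemma 2, so $\alpha_1-\alpha_0\ge16\zeta$. Since $\bar g\ge0$ and $\alpha_0+8\zeta\le1$, Markov's inequality gives

$$\Pr_y\big[\bar g(y)\le\alpha_0+8\zeta\big]\ \ge\ \frac{8\zeta}{\alpha_0+8\zeta}\ \ge\ \frac1{4m}.$$

Step 1 thus draws such a vector except with probability $e^{-5}$. If it does, and the estimates are accurate, then

$$\bar g(y^*)\le\alpha_0+10\zeta\le\alpha_1-6\zeta .$$

The function $g$ is unchanged when $Az$ is added to its argument modulo $2$. So $g(b)=g(e)$ and $g(b\oplus y^*)=g(y^*\oplus e)$. For fixed $y$, apply Lemma 3 to $\Phi(x)=\mathrm E_{z'}F(y\oplus Az'\oplus x)$. Chebyshev's inequality then gives

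$$\Pr_e\big[\,|g(y\oplus e)-\bar g(y)|>\zeta\,\big]\ \le\ \frac{\eta}{2\mu\zeta^2}\ =\ 51200\,sm^3\eta\ <\ 0.01 .$$

We use this for $y=0$ and for $y=y^*$, which is independent of $e$. Outside events of total probability less than $0.1$, the first estimate in Step 2 is at least $\alpha_1-2\zeta$ and the second is at most $\alpha_1-4\zeta$. The algorithm then accepts. □

For the rest of the paper, fix $k\ge3$ and $0<\epsilon\le1$. Given $N$ and an integer $L$ with $\ln^7N\le L\le N^{\epsilon/5}$, set

$$R=\big\lceil N(N/L)^{k/2-1}\ln^3N\big\rceil,\qquad s=4\lceil2L\log_2N\rceil+8,\qquad m=\lfloor N^{\epsilon/4}\rfloor .\tag{2}$$

**Corollary 5** *With the parameters in (2), $(R,m,s)$-tests with running time $T$ yield an algorithm that solves $\mathrm{LPN}_k(N,R,N^{-\epsilon})$ in time $T\cdot\mathrm{poly}(N)$.*

**Proof:** We have $sm^3N^{-\epsilon}=O(N^{-\epsilon/20}\log N)$, so Theorem 4 applies for large $N$. By Lemma 1, the advantage of its algorithm is at least $(1-o(1))\cdot9/10-1/2\ge1/3$. □

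## 4 Example applications

Both applications make the learner carry out a binary search for one entry of a list $a\in\mathbb Z_{2^m}^R$. Fix an index $i\in[R]$ and an integer $q$ with $|q|\le s$. Regard $a_i$ as an $m$-bit integer. For $j\ne i$, let $w_j\in\{1,\dots,2^m\}$ be congruent to $a_j$. For $t=1,\dots,m$ define the following, counting bits from the most significant.

- The label $\ell_t$ is $+1$ if the $t$th bit of $a_i$ is $1$, and is $-1$ otherwise.
- The $m$-bit integer $\theta_t$ consists of the first $t-1$ bits of $a_i$, then a $1$, then zeros.
- The offset is $d_t=1-2(q2^m+\theta_t)$.

Let $B=m+\lceil\log_2(s+1)\rceil+2$. Each $d_t$ is odd, and both $|d_t|$ and $2w_j$ are less than $2^B$.

**Lemma 6** *(a) Suppose that $a$ has an $s$-relation. Then for some choice of $i$ and $q$ there are $v_j\in\{-1,0,1\}$ for $j\ne i$, at most $s-1$ of them nonzero, such that*

$$\ell_t\Big(d_t+2\sum_{j\ne i}v_jw_j\Big)>0\qquad\text{for all }t.$$

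*(b) Suppose that $a$ is uniform, and fix $i$ and $q$. Consider any predictor that guesses $\ell_t$ from the $w_j$, the offsets $d_1,\dots,d_t$, and the earlier labels. It makes at most $m/4$ mistakes with probability at most $e^{-m/8}$.*

**Proof:** For (a), let $v$ be the relation and choose $i$ in its support. After negating $v$ if necessary, $v_i=-1$. Then $\sum_{j\ne i}v_jw_j=a_i+q2^m$ for an integer $q$ with $|q|\le s$. The expression in parentheses equals $2(a_i-\theta_t)+1$. It is positive if the $t$th bit of $a_i$ is $1$, and negative otherwise.

For (b), everything available to the predictor in trial $t$ is determined by the other entries of $a$ and the first $t-1$ bits of $a_i$. So $\ell_t$ is a fresh fair coin, and the number of mistakes is binomial with parameters $m$ and $1/2$. Hoeffding's inequality gives the bound. □

### 4.1 Learning sparse threshold functions

An *$s$-sparse average* over $[0,1]^n$ is given by a nonempty set $S$ of at most $s$ attributes. It labels $X$ positive if and only if $\sum_{j\in S}X_j\ge|S|/2$. Such a target has a description of $O(s\log n)$ bits, whatever the precision of the examples.

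**Lemma 7** *Let $m\ge8\ln(5R(2s+1))$ and $n=2R-1$. Suppose that a learner guarantees $m/16$ mistakes for $s$-sparse averages on examples whose attributes are multiples of $2^{-B-1}$, and uses time $T$ for $m$ trials. Then there is an $(R,m,s)$-test with running time $T\cdot\mathrm{poly}(R,m,s)$.*

**Proof:** For each pair $(i,q)$, run a fresh copy of the learner for $m$ trials. In trial $t$, form the $n$ numbers $d_t$ and $\pm2w_j$ for $j\ne i$. Convert each number $x$ to the attribute $(1+x/2^B)/2$, and use the label $\ell_t$. If a run exceeds time $T$, let its remaining predictions be $+1$. Accept if some run makes at most $m/4$ mistakes.

Suppose that $a$ has an $s$-relation, and take $i$, $q$, and the $v_j$ from Lemma 6(a). Let $S$ contain the attribute for $d_t$, together with the attribute for $2v_jw_j$ whenever $v_j\ne0$. This $s$-sparse average labels the whole sequence correctly. By Markov's inequality, that run makes at most $m/4$ mistakes with probability at least $3/4$.

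If $a$ is uniform, then by Lemma 6(b) the test accepts with probability at most $R(2s+1)e^{-m/8}\le1/5$. □

**Theorem 8** *Let $k$ and $\epsilon$ be the constants of the hypothesis in use, and let $c=\epsilon/(3k)$. None of the following learners can guarantee $n^c$ mistakes on $s$-sparse averages for all large $n$ and all $s$ in the stated range.*

*(a) Under (H1), for any $\delta>0$: a polynomial-time learner, for $s\le n^\delta$.*

*(b) Under (H2): a polynomial-time learner, for $s\le\ln^{2C+9}n$.*

*(c) Under (H3), for any $\delta>0$ and $0<\gamma<1$: a learner whose running time is $2^{s^{1-\gamma}}$ times a polynomial, for $s\le n^\delta$.*

*This remains true if every attribute has at most $n$ bits. In particular, under (H1) no polynomial-time learner for sparse averages is attribute-efficient.*

**Proo.f:** Use the parameters in (2), with $N$ large. Since $k/2-1\ge1/2$,

$$N\le R\le N^{k/2}L^{-1/2}\ln^3N+1=o(N^{k/2}).\tag{3}$$

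Hence $N\le n\le N^{k/2}$, and $n^c\le N^{\epsilon/6}\le m/16$. Also $B+2\le n$, and $m$ satisfies the condition of Lemma 7. So, provided that $s$ is in the stated range, Lemma 7 and Corollary 5 turn the learner into an algorithm for $\mathrm{LPN}_k(N,R,N^{-\epsilon})$ with polynomial overhead. It remains to choose $L$.

(a) Let $\delta_0=\min\{\delta/2,\epsilon/6\}$ and $L=\lceil N^{\delta_0}\rceil$. Then $s\le N^\delta\le n^\delta$, and $R\le N^{k/2-\delta_0/3}$ by (3). This contradicts (H1).

(b) Let $L=\lceil\ln^{2C+7}N\rceil$. Then $s\le\ln^{2C+9}n$, and $R\le N^{k/2}/\ln^CN$ by (3). This contradicts (H2).

(c) Let $0<\delta_0\le\min\{\delta/2,\epsilon/6\}$ be small enough for (H3), and let $L=\lceil N^{\delta_0}\ln^7N\rceil$. Then $s=N^{\delta_0+o(1)}\le n^\delta$ and $R\le N^{1+(1-\delta_0)(k/2-1)}$. The resulting running time is $2^{N^{(1-\gamma)\delta_0+o(1)}}$, which contradicts (H3).

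Finally, any fixed polynomial in $s$ and $\log n$ is at most $n^c$ when $s\le n^\delta$, provided that $\delta$ is small and $n$ is large. So the last claim follows from (a). □

### 4.2 Pruning ensembles of classifiers

Theorem 8 already applies to confidence-rated classifiers. Take unit weights and $h_j=2X_j-1$. An $s$-sparse average is then a pruning that *keeps* at most $s$ classifiers.

We now consider ordinary $\pm1$ votes and prunings that *discard* at most $s$ classifiers. The instance space is $\{-1,+1\}^n$, and $h_j$ is the decision stump $h_j(x)=x_j$. The learner receives the weights before the first trial, and its guarantee must hold for every choice of weights.

**Lemma 9** *Let $m\ge8\ln(5R(2s+1))$ and $n=2R-2+B$. Suppose that a learner guarantees $m/16$ mistakes for prunings that discard at most $s$ classifiers, whenever the votes are $\pm1$ and the weights are positive integers less than $2^B$. If it uses time $T$ for $m$ trials, then there is an $(R,m,s)$-test with running time $T\cdot\mathrm{poly}(R,m,s)$.*

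**Proof:** For each pair $(i,q)$ we build an ensemble with two kinds of members.

For every $j\ne i$ there are two classifiers of weight $2w_j$. One votes $+1$ in every trial and the other votes $-1$.

There are also $B$ classifiers with weights $1,2,\dots,2^{B-1}$. In trial $t$, the one with weight $2^b$ votes $+1$ if and only if $2^b$ occurs in the binary expansion of $(d_t+2^B-1)/2$. This number is an integer in $[0,2^B)$, because $d_t$ is odd and $|d_t|<2^B$. The weighted votes of these $B$ classifiers sum to $d_t$.

The paired classifiers cancel, so the whole ensemble has weighted vote $d_t$. Discarding one member of pair $j$ changes the vote by $2w_j$ or by $-2w_j$, as we choose. Suppose that $a$ has an $s$-relation. By Lemma 6(a), there is then a pair $(i,q)$ for which discarding at most $s-1$ classifiers gives the correct label $\ell_t$ in every trial.

Run the learner for each pair $(i,q)$, with the same time limit as in Lemma 7. Accept if some run makes at most $m/4$ mistakes. As before, Markov's inequality gives the first property of a test, and Lemma 6(b) gives the second. □

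**Theorem 10** *Consider ensembles of $n$ classifiers with $\pm1$ votes and positive integer weights of at most $n$ bits. Statements (a), (b), and (c) of Theorem 8 hold for the class of prunings that discard at most $s$ classifiers, under the same hypotheses and with the same $c$.*

*In particular, under (H2) no polynomial-time learner guarantees $n^c$ mistakes for $s\le\ln^{2C+9}n$, although WM makes only $O(\log^{2C+10}n)$.*

**Proof:** With the parameters in (2) we have $B\le N$ for large $N$. By (3), the value $n=2R-2+B$ again lies between $N$ and $N^{k/2}$. The proof of Theorem 8 now applies, with Lemma 9 in place of Lemma 7. □

### 4.3 Discussion

Under our hypotheses, restricting WM to prunings that keep few classifiers, or that discard few, does not lead to an efficient algorithm with WM's guarantee for that pool. No better Markov chain can change this, and neither can a kernel, a smoothed input function, or a different update rule. The reductions use only the learner's predictions.

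Some complexity assumption is unavoidable. If $\mathrm P=\mathrm{NP}$, then approximate counting [27] can estimate in polynomial time how many consistent experts predict each label. Following the larger estimate gives $O(s\log n)$ mistakes.

Several things are not ruled out by our theorems.

- The constructions force $\Omega(m)$ mistakes with numbers of $m+O(\log s)$ bits. A mistake bound polynomial in $s$, $\log n$, and the bit length therefore remains possible. For the same reason, the question of attribute-efficient learning of Boolean decision lists [17] is untouched.
- We force fewer than $n$ mistakes. So we do not exclude the bound $O(\nu+n)$ that [7] sought for the pool of all $2^n$ prunings.
- The order of our examples is essential, since each offset reveals the labels of the earlier trials. We make no claim about independently drawn examples.

## 5 Conclusions and future work

We have shown, under hardness assumptions for sparse LPN, that the logarithmic mistake bound of Weighted Majority is out of reach of efficient learners for two natural classes of high-precision threshold functions. Under (H2) the gap in mistakes is exponential. Under (H3) enumeration is close to the best possible way to obtain the logarithmic bound.

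We did not optimize the exponent $c$, and it would be interesting to know whether $n^{1-o(1)}$ mistakes can be forced when $s$ is polylogarithmic. Theorem 4 holds for any matrix with a short integer dependency, so other families of matrices may give better exponents or need different assumptions. Another question is whether the hypotheses can be weakened from distinguishing to refutation. Our amplification uses the randomness of the original noise, so it does not give this. The most important question is whether a superpolynomial gap persists when each number has only $\mathrm{poly}(s,\log n)$ bits.
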